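# ON POLYHEDRAL APPROXIMATION OF CONVEX FUNCTIONS WITH PRESCRIBED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota showed that closed L♮-convex functions are limits of polyhedral ones. For finite-valued functions, this says that a convex function whose Hessian lies in the cone generated by the matrices $vv^\top$, $v\in A_n$, can be approximated by piecewise linear convex functions whose gradients jump only in the directions $v$. We study this statement, for finite-valued convex functions, with $A_n$ replaced by another finite set $D$ of integer directions. For a unimodular system, it holds if and only if $D$ contains no copy of the cographic system of $K_{3,3}$. Each copy imposes one additional equation of third order, and the approximable functions are exactly those for which lattice sampling works. The statement also holds for every crystallographic root system. For arbitrary $D$, we characterize the approximable functions by an explicit linear system of conservation laws.

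**Keywords:** Discrete convex analysis, polyhedral approximation, unimodular system, demand type, regular matroid, root system

## 1. Introduction

L♮-convexity and M♮-convexity [12] are governed by the set of directions

$$A_n=\{\chi_i\mid 1\le i\le n\}\cup\{\chi_i-\chi_j\mid i<j\},$$

where $\chi_i$ is the $i$-th unit vector. The gradient of a polyhedral L♮-convex function jumps only in these directions. The Hessian of a smooth L♮-convex function is a nonnegative combination of the matrices $vv^\top$, $v\in A_n$ [14]. Murota [13] connected the two descriptions by showing that the convex envelopes of lattice samples give polyhedral L♮-convex approximations. He then treated M♮-convex functions by conjugacy.

Discrete and polyhedral theories also exist for other sets of directions. Danilov and Koshevoy [6] attached a theory of discrete convexity to every unimodular system. In economics a set of integer directions is called a demand type, and the unimodular ones are those that guarantee competitive equilibria [2]. Root systems lead to bisubmodular and Coxeter submodular functions [1, 9] and to the recent L- and M-convex functions of Iwamasa [11].

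To obtain the continuous version of such a theory, one has to identify the limits of its polyhedral functions. A limit must have its Hessian in the cone generated by the matrices $vv^\top$. This is essentially the obstruction found by Choné and Le Meur [4] for convex finite elements. We ask whether it is the only obstruction. For finite-valued convex functions the answers are as follows.

- **Unimodular systems.** The Hessian condition is sufficient if and only if the system avoids one configuration of nine vectors in dimension four (Theorem 3.2). For every unimodular system we determine the limits exactly, and we show that sampling succeeds whenever any method does (Theorem 3.1).
- **Crystallographic root systems.** The Hessian condition is always sufficient (Theorem 4.2).
- **Arbitrary finite sets of integer directions.** All remaining obstructions are linear differential equations for the coefficients of the Hessian (Theorem 4.1).

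The exceptional configuration is easy to describe. Arrange four variables in a $2\times2$ array $(p_{ij})$. Let $E$ consist of the nine linear forms given by the four entries, the two row sums, the two column sums and the total. Then

$$g(p)=3\sum_{v\in E}\langle v,p\rangle^2+\cos(p_{11}-p_{12}-p_{21}+p_{22})$$

satisfies the Hessian condition with strictly positive coefficients, but it is not a limit of polyhedral convex functions with directions in $E$.

Two ingredients have precedents. Lemma 3.6 is a smooth, unimodular counterpart of the clique basis for deformations of graphical zonotopes due to Padrol, Pilaud and Poullot [16]. For cubic graphs, Proposition 3.7 is a statement of Petri type about graph curves, a subject studied by Bayer and Eisenbud [3] and Schreyer [17]. We prove that case directly and make no claim of novelty for it.

Section 2 fixes the terminology. Section 3 treats unimodular systems, and Section 4 treats general systems and root systems.

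## 2. Preliminaries

### 2.1. Direction systems

A *direction system* is a finite set $D\subset\mathbb Z^n$ of pairwise nonparallel primitive vectors spanning $\mathbb R^n$. Its members matter only up to sign, and a subset is regarded as a system in its own span.

We identify a vector $v$ with the linear form $p\mapsto\langle v,p\rangle$, so that $v^2$ is a quadratic form. For a subspace $U$, let $S^dU$ be the space of forms of degree $d$ in the members of $U$. A function *depends only on* $U$ if it is a function of these linear forms.

**Definition 2.1.** A continuous function $\varphi$ on an open convex set is *$D$-piecewise linear* if it is affine on the cells of a locally finite arrangement of hyperplanes with normals in $D$.

Cells of codimension one are called *walls*. When a wall normal to $v$ is crossed in the direction $v$, the gradient changes by $Jv$, and we call $J$ the *jump*. The function is convex if and only if all jumps are nonnegative. As a distribution,

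$$\nabla^2\varphi=\sum_{v\in D}\mu_v(\varphi)\,vv^\top,\tag{2.1}$$

where the measure $\mu_v(\varphi)$ equals $J\,\delta(\langle v,p\rangle-c)$ on a wall in the hyperplane $\langle v,p\rangle=c$.

**Definition 2.2.** A convex function $g:\mathbb R^n\to\mathbb R$ is *$D$-approximable* if, on every open ball, it is a uniform limit of convex $D$-piecewise linear functions.

Restricting the approximants to growing parallelotopes with facet normals in $D$ gives a single sequence of polyhedral functions, as in [13]. Approximability is preserved by locally uniform limits.

We consider the following *Hessian condition*.

**(H)** There are nonnegative measures $w_v$ with $\nabla^2g=\sum_{v\in D}w_v\,vv^\top$.

Every $D$-approximable function satisfies (H). Indeed, $\sum_v|v|^2\mu_v(\varphi)=\Delta\varphi$, so the nonnegative measures $\mu_v$ of the approximants are locally bounded and converge weakly along a subsequence. Mollification preserves (H) and makes the $w_v$ smooth. For $D=A_n$, condition (H) is L♮-convexity.

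### 2.2. Unimodular systems

A direction system is *unimodular* if every basis in it has determinant $\pm1$. Its matroid is then regular and determines the system up to linear isomorphism and signs. We use the following facts [5, 8, 15].

- **(U1)** Subsets are unimodular. So are quotients by spans of subsets, after zero and repeated vectors are discarded. Every circuit has a relation with coefficients $\pm1$, and a plane contains at most three members.
- **(U2)** The forms $v^2$, $v\in D$, are linearly independent.
- **(U3)** The hyperplanes $\langle v,p\rangle\in\mathbb Z$, $v\in D$, cut $\mathbb R^n$ into polytopes with integer vertices.

Three coplanar members form a *triangle*. A subset linearly isomorphic to some $A_m$, $m\ge1$, is a *clique*.

For a connected graph $G$, the *cographic system* $D(G)$ consists of the forms $p\mapsto p(e)$ on the space of circulations, with zero and repeated forms discarded. Its dependencies are generated by the cuts of $G$. The system of Section 1 is

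$$E=D(K_{3,3})=\{a_i\otimes b_j\mid 1\le i,j\le3\},$$

where $a_1+a_2+a_3=0$ and $b_1+b_2+b_3=0$ are triangles in $\mathbb R^2$. A *copy of $E$* is a subset linearly isomorphic to $E$ up to signs. Equivalently, it is a restriction of the matroid isomorphic to $M^*(K_{3,3})$.

We call $D_1\cup D_2$ an *amalgam* if $D_1\cap D_2$ is empty, a single vector or a triangle, and spans $\operatorname{span}D_1\cap\operatorname{span}D_2$. The next statement is Seymour's theorem, with the elements deleted in a 2-sum or 3-sum put back.

**Theorem 2.1** ([18]; see also [5, 15]). *Every unimodular system is contained in a unimodular system of the same rank that is isomorphic to $A_n$, a cographic system, $R_{10}$, or an amalgam of two unimodular systems of smaller rank.*

A connected cubic graph is *cyclically 4-connected* if no cut with at most three edges has a cycle on each side. With fewer than eight vertices, the only such graphs are the triple edge, $K_4$ and $K_{3,3}$. The graph $V_8$ is an 8-cycle with its four long diagonals.

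**Theorem 2.2** ([19]). *The cyclically 4-connected cubic graphs on eight vertices are the cube and $V_8$. Every larger one arises from one with two fewer vertices by subdividing two nonadjacent edges and joining the new vertices.*

### 2.3. Cubic forms

Let $D$ be unimodular, and put $\mathcal Q(D)=\operatorname{span}\{v^2\mid v\in D\}$. If a smooth function $g$ has $\nabla^2g=\sum_vw_v\,vv^\top$, then the coefficients are unique by (U2). We denote them by $w_v(g)$.

Let $\mathcal C(D)$ be the space of cubic forms whose first derivatives all lie in $\mathcal Q(D)$. For $T\in\mathcal C(D)$, each $w_v(T)$ is a linear form, hence a vector. The space $\mathcal C(D)$ contains

$$\mathcal T(D)=\operatorname{span}\{v^3\mid v\in D\}+\sum_{s\text{ a triangle}}S^3(\operatorname{span}s).$$

For a triangle $s=\{v,a,b\}$ with $v+a+b=0$, put $\theta_s=va^2$. A direct calculation gives

$$w_v(\theta_s)=-2a,\qquad w_a(\theta_s)=2v-2a,\qquad w_b(\theta_s)=2a.\tag{2.2}$$

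Thus $u$ and $w_u(\theta_s)$ span the plane of $s$ for each $u\in s$, and $v^3,a^3,b^3,\theta_s$ form a basis of $S^3(\operatorname{span}s)$.

The space $\mathcal T(A_m)$ contains all cubic forms. It clearly contains the monomials in at most two variables, and $p_ip_jp_k$ is then obtained from $(p_i-p_j)(p_i-p_k)^2$.

We need one more condition on $g$.

**(T)** $P(\partial)g=0$, as a distribution, for every cubic form $P$ that vanishes on $D$ and on the planes of all triangles.

Since $P(\partial)\xi^3=6P(\xi)$, a smooth function satisfies (T) if and only if its cubic Taylor term at every point belongs to $\mathcal T(D)$.

## 3. Approximation for Unimodular Systems

### 3.1. Theorems

**Theorem 3.1.** *Let $D$ be unimodular. For a convex function $g:\mathbb R^n\to\mathbb R$, the following are equivalent.*

(a) *$g$ is $D$-approximable.*

(b) *For every $h>0$, the convex envelope $g^h$ of the restriction of $g$ to $h\mathbb Z^n$ is $D$-piecewise linear.*

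(c) *$g$ satisfies* (H) *and* (T).

*Proof.* See Section 3.2.2. □

**Theorem 3.2.** *Let $D$ be unimodular.*

(1) *Every convex function $g:\mathbb R^n\to\mathbb R$ satisfying* (H) *is $D$-approximable if and only if $D$ contains no copy of $E$.*

(2) *The dimension of $\mathcal C(D)/\mathcal T(D)$ is the number of copies of $E$ in $D$. Thus* (T) *adds to* (H) *exactly one independent equation for each copy.*

*Proof.* See Section 3.2.3. □

On the M-convex side, say that a polyhedral convex function is *of type $D$* if its cells of linearity are pointed and their edges are parallel to members of $D$. Equivalently, its conjugate has a full-dimensional effective domain, and all cells of codimension one of the conjugate have normals in $D$.

**Corollary 3.3.** *Let $D$ be unimodular, and let $f$ be a closed proper convex function whose conjugate $f^\bullet$ is finite-valued, as happens when $\operatorname{dom}f$ is bounded. Then $f$ is the pointwise limit of a nondecreasing sequence of polyhedral convex functions of type $D$ if and only if $f^\bullet$ satisfies* (H) *and* (T).

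*Proof.* See Section 3.2.4. □

**Example 3.1.** For $D=E$, in the coordinates of Section 1, the additional equation is

$$\partial_{11}\partial_{22}(\partial_{11}-\partial_{12}-\partial_{21}+\partial_{22})\,g=0,\qquad \partial_{ij}=\partial/\partial p_{ij}.$$

**Remark 3.1.** Condition (H) is sufficient for all graphic systems, for $R_{10}$, and for the cographic systems of graphs that cannot be contracted to $K_{3,3}$. Sufficiency is not preserved under minors, since $E$ is a contraction of $R_{10}$.

### 3.2. Proofs

#### 3.2.1. Triangles through a vector

For $v\in D$, let $S(v)$ be the set of triangles containing $v$. Write each as $s=\{v,a_s,a_s-v\}$. The representative $a_s$ may be replaced by $v-a_s$. Put

$$N(v)=\operatorname{span}\bigl(\{v\}\cup\{a_s\mid s\in S(v)\}\bigr).$$

Distinct $s,t\in S(v)$ are *adjacent* if $\operatorname{span}(s\cup t)$ contains a sixth member of $D$.

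**Lemma 3.4.**

(1) *The vectors $v$ and $a_s$, $s\in S(v)$, are linearly independent.*

(2) *If $v,a$ are distinct members of a triangle $s$, then $N(v)\cap N(a)$ is contained in the span of $s$ and the $a_t$ with $t\in S(v)$ adjacent to $s$.*

(3) *The representatives can be chosen so that $a_s-a_t\in\pm D$ for all adjacent $s,t$.*

(4) *For a linear form $z$, we have $vz\in\mathcal Q(D)$ if and only if $z\in N(v)$.*

*Proof.* We first observe:

$(*)$ A circuit modulo $v$ has at most two members that lie in triangles with $v$.

Its relation reads $\sum\pm x=cv$ with $c\in\{0,\pm1\}$. Replacing a member by the third vector of its triangle gives another such relation and changes $c$ by $\pm1$. Three independent replacements would produce four different values of $c$.

(1) The $a_s$ are pairwise nonparallel modulo $v$. A circuit among them would therefore contradict $(*)$.

(2) Work modulo $\operatorname{span}s$. Consider the family $a_t$, $t\in S(v)\setminus\{s\}$, and a family of representatives $d_r$, $r\in S(a)\setminus\{s\}$. Each is independent by (1). Hence a circuit $\{a_t\}_{t\in I}\cup\{d_r\}_{r\in J}$ in their disjoint union has $I,J\ne\emptyset$.

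Its relation reads $\sum\pm a_t+\sum\pm d_r\equiv\gamma a\pmod v$. We may assume $\gamma\ne0$, after replacing one $d_r$ by the third member of its triangle if necessary. Adjoining $a$ then gives a circuit modulo $v$, so $|I|=1$ by $(*)$. By symmetry, $|J|=1$.

For such a circuit $\{a_t,d_r\}$, the triangle $r$ lies in $\operatorname{span}(s\cup t)$. Its two members outside $s$ cannot both belong to $t$. Thus $t$ is adjacent to $s$. Since circuits generate all dependencies, (2) follows.

(3) For adjacent $s,t$, a sixth vector is congruent to $a_s\pm a_t$ modulo $v$. This puts a sign on each edge of the adjacency graph. A cycle with an odd number of plus signs would give a determinant $\pm2$ in the quotient by $v$. Therefore replacements $a_t\mapsto v-a_t$ can make all signs negative. The sixth vector is now

$$a_s-a_t+cv=(a_s-v)-a_t+(c+1)v=a_s-(a_t-v)+(c-1)v.$$

By (U1), $|c\pm1|\le1$, so $c=0$.

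(4) We have $a_s^2-(a_s-v)^2=v(2a_s-v)$, which proves the "if" part. Conversely, let $vz=\sum_uc_uu^2$, and apply (U2) modulo $v$. The coefficients of $a_s^2$ and $(a_s-v)^2$ are opposite, and all other coefficients except $c_v$ vanish. Hence $z\in N(v)$. □

We choose the representatives as in (3). Every set $I\subseteq S(v)$ of pairwise adjacent triangles then gives a clique

$$F_I=\{v\}\cup\{a_s,\ a_s-v\mid s\in I\}\cup\{a_s-a_t\mid s,t\in I,\ s\neq t\}.$$

By (U2), a clique contains all members of $D$ in its span. It follows that every clique containing $v$ is one of the $F_I$.

A smooth function $\varphi$ of the variables $v$ and $a_s$, $s\in I$, has

$$w_v(\varphi)=\partial_v\Bigl(\partial_v+\sum_{s\in I}\partial_s\Bigr)\varphi,\tag{3.1}$$

where $\partial_v,\partial_s$ are the partial derivatives in these variables.

#### 3.2.2. Proof of Theorem 3.1

**Lemma 3.5.** *Every $D$-piecewise linear function $\varphi$ satisfies* (T).

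*Proof.* Let $P$ be as in (T), and use the same letter for its symmetric trilinear form. By (2.1),

$$P(\partial)\varphi=\sum_vP(\partial,v,v)\,\mu_v(\varphi).$$

Since $P(v,v,v)=0$, the operator $P(\partial,v,v)$ differentiates in a direction tangent to the walls normal to $v$. By the divergence theorem, $P(\partial)\varphi$ is a linear combination of the Lebesgue measures on the cells of codimension two.

Such a cell lies on two or three hyperplanes. Near a relative interior point, and up to an affine function, $\varphi$ is in the first case a sum of two functions of single members of $D$. In the second case it depends only on the plane of a triangle. In both cases $P(\partial)\varphi=0$ there, so all the coefficients vanish. □

**Lemma 3.6.** *Let $g$ be a smooth function satisfying* (T) *whose Hessian lies everywhere in the span of the $vv^\top$, $v\in D$. Then $g$ is an affine function plus a sum $\sum_Fg_F$ over cliques, where $g_F$ is smooth and depends only on $\operatorname{span}F$.*

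*Proof.* We use induction on $|D|$, the empty case being trivial. The cubic Taylor term of $g$ at $p$ has the form

$$T_p=\sum_u\alpha_u(p)u^3+\sum_s\tau_s(p)\theta_s.$$

For each $v\in D$ this gives

$$\nabla w_v(g)(p)=w_v(T_p)=6\alpha_v(p)v+\sum_{s\in S(v)}\tau_s(p)\,w_v(\theta_s).\tag{3.2}$$

Thus $w_v(g)$ depends only on $N(v)$. Regard it as a function of the independent variables $v$ and $a_s$. By (2.2), $\partial_sw_v(g)$ is a nonzero constant multiple of $\tau_s$. In particular, $\tau_s$ is smooth and depends only on $N(v)$.

The same reasoning applies to another member $a$ of $s$, so $\nabla\tau_s\in N(v)\cap N(a)$. Lemma 3.4(2) yields

$$\partial_t\partial_sw_v(g)=0\qquad\text{for distinct nonadjacent }s,t\in S(v).\tag{3.3}$$

Fix $v$, and let $R_s$ be the operator that sets the variable $a_s$ to zero. As in the proof of the Hammersley–Clifford theorem, write

$$w_v(g)=\sum_{I\subseteq S(v)}w_I,\qquad w_I=\prod_{s\in I}(1-R_s)\prod_{s\notin I}R_s\;w_v(g).$$

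By (3.3), $w_I=0$ unless the members of $I$ are pairwise adjacent. In that case $w_I$ depends only on $\operatorname{span}F_I$. Two integrations in (3.1) give a smooth function $\varphi_I$ of the same variables with $w_v(\varphi_I)=w_I$.

Each $\varphi_I$ satisfies the hypotheses of the lemma, because $\mathcal T(A_m)$ contains all cubics. Hence so does $g'=g-\sum_I\varphi_I$, and $w_v(g')=0$. By (3.2) and Lemma 3.4(1), the coefficients $\alpha_v$ and $\tau_s$, $s\in S(v)$, vanish for $g'$. The induction hypothesis therefore applies to $g'$ and $D\setminus\{v\}$. □

We now prove the theorem. The implication (b)⇒(a) is clear, since $g^h\to g$ locally uniformly. The implication (a)⇒(c) follows from Section 2.1 and Lemma 3.5.

For (c)⇒(b), we may rescale so that $h=1$. Assume first that $g$ is smooth, and decompose it by Lemma 3.6. The summands need not be convex.

For a clique $F$, the hyperplanes $\langle u,p\rangle\in\mathbb Z$, $u\in F$, form the Freudenthal triangulation in the variables of $F$. Replace each $g_F$ by its linear interpolant on this triangulation, and call the resulting sum $\hat g$. Then $\hat g$ is affine on the polytopes in (U3) and agrees with $g$ on $\mathbb Z^n$.

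We compute its jump at a generic point $p$ of a hyperplane $\langle v,p\rangle=j$. Put $z_s=\lfloor\langle a_s,p\rangle\rfloor$. Only the cliques $F=F_I$ containing $v$ contribute. Just above the hyperplane, $v$ has the smallest fractional part among the variables $v,a_s$. Just below it, $v$ has the largest. Hence the contribution of $g_F$ is

$$\begin{aligned}&g_F(j+1,z+\mathbf 1)-g_F(j,z+\mathbf 1)-g_F(j,z)+g_F(j-1,z)\\&\qquad=\int_0^1\!\!\int_0^1w_v(g_F)(j-1+x+y,\;z+x\mathbf 1)\,dx\,dy,\end{aligned}$$

by (3.1). By Lemma 3.4(3), the same representatives $a_s$ serve for all these cliques. The contributions therefore add up to

$$\int_0^1\!\!\int_0^1w_v(g)(j-1+x+y,\;z+x\mathbf 1)\,dx\,dy\ \ge\ 0.$$

Thus $\hat g$ is convex. By (U3), it is the convex envelope of its values on $\mathbb Z^n$.

For general $g$, apply this result to mollifications of $g$. The interpolants converge, since on each polytope they are determined by their values at the vertices. The limit is convex, is affine on these polytopes, and agrees with $g$ on $\mathbb Z^n$. This proves (b). □

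#### 3.2.3. Proof of Theorem 3.2

We begin with $E$. Put $\xi=(a_1-a_2)\otimes(b_1-b_2)$ and $\theta_E=\xi^3$. Since $(a_1-a_2)^2=2a_1^2+2a_2^2-a_3^2$, taking Kronecker products gives

$$\xi^2=\sum_{i,j}c_ic_j\,(a_i\otimes b_j)^2,\qquad c=(2,2,-1).\tag{3.4}$$

Hence $\theta_E\in\mathcal C(E)$. For $v=a_i\otimes b_j$,

$$w_v(\theta_E)=6c_ic_j\,\xi\ \notin\ a_i\otimes\mathbb R^2+\mathbb R^2\otimes b_j=N(v).\tag{3.5}$$

The space $\mathcal Q(E)$ has codimension one among quadratic forms. Thus $\mathcal C(E)$ is the kernel of a nonzero second-order operator, which maps cubic forms onto linear forms. Its dimension is $20-4=16$. By (2.2) and Lemma 3.4(1), the nine cubes and the six forms $\theta_s$ are independent. Therefore

$$\mathcal C(E)=\mathcal T(E)\oplus\mathbb R\theta_E.\tag{3.6}$$

Call the triangles and the copies of $E$ in $D$ its *blocks*. Each block $B$ now has a cubic form $\theta_B$, and $w_v(\theta_B)=0$ for $v\notin B$.

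**Proposition 3.7.** *Every unimodular system $D$ has the following properties.*

(P1) *$\mathcal C(D)$ is spanned by the cubes $v^3$ and the forms $\theta_B$.*

(P2) *For each $v\in D$, the vectors $v$ and $w_v(\theta_B)$, $B\ni v$, are linearly independent.*

*Proof.* By (3.6), the properties do not depend on the choices made in defining the $\theta_B$. If there is no copy of $E$, then (P2) follows from Lemma 3.4(1), and (P1) says that $\mathcal C(D)=\mathcal T(D)$. The proposition thus holds for $A_n$. It holds for $E$ by (3.5) and (3.6). We use induction on the rank and Theorem 2.1.

*Step 1: subsets.* Suppose that the properties hold for $D$, and let $D'\subset D$. Clearly (P2) is inherited. Expand $T\in\mathcal C(D')$ by (P1) for $D$. If $v\notin D'$, then $w_v(T)=0$. By (P2), the coefficients of $v^3$ and of all $\theta_B$ with $B\ni v$ vanish. This proves (P1) for $D'$.

*Step 2: amalgams.* Let $D=D_1\cup D_2$ be an amalgam of systems having the properties. Put $V_i=\operatorname{span}D_i$ and $U=V_1\cap V_2$. Note that $S^2U\subseteq\mathcal Q(D_i)$ and $D\cap V_i=D_i$.

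Choose variables adapted to $V_i=U\oplus W_i$. For $T\in\mathcal C(D)$, the mixed derivatives in a variable of $W_1$ and a variable of $W_2$ vanish. Hence $T=T_1+T_2$ with $T_i\in S^3V_i$. If a first derivative $\partial T$ equals $q_1+q_2$ with $q_i\in\mathcal Q(D_i)$, then

$$\partial T_1-q_1=q_2-\partial T_2\in S^2U.$$

Thus $T_i\in\mathcal C(D_i)$, which gives (P1).

Every triangle lies in one $D_i$, because two of its members do. Every copy of $E$ lies in one $D_i$, because two of its three triangles $\{a_k\otimes b_j\}_j$ do, and they span it. This gives (P2) for $v\notin D_1\cap D_2$. For $v\in D_1\cap D_2$, the two independent families in $V_1$ and $V_2$ share a basis of $U$, so their union is independent.

*Step 3: $R_{10}$.* In the binary representation by the vectors of weight three in $\mathbb F_2^5$, label each vector by the complementary edge of $K_5$. The binary cocycles are then the cuts $\delta(X)$ of $K_5$ and their complements. The cocircuits of size four are the stars and the sets consisting of a 3-cycle and the disjoint edge. Each is independent, and its complement is again a cocircuit.

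Let $Z$ be a cocircuit of size four containing $v$. Choose $p,p'$ such that the members of $D$ that are nonzero at $p$ form $Z$, and those that are nonzero at $p'$ form $D\setminus Z$. The mixed derivative in the directions $p,p'$ annihilates $\mathcal Q(D)$. Hence, for $T\in\mathcal C(D)$,

$$0=\partial_p\partial_{p'}\nabla T=\sum_{u\in Z}\langle w_u(T),p'\rangle\langle u,p\rangle\,u.$$

Since $Z$ is independent, $\langle w_v(T),p'\rangle=0$.

For the edge $v=12$, the possible sets $D\setminus Z$ include $\delta(34)$, $\delta(35)$, $\delta(345)$ and the complement of $\delta(1)$. These are independent modulo 2, so the corresponding vectors $p'$ span $v^\perp$. By symmetry, $w_v(T)\in\mathbb Rv$ for every $v$. Thus $T$ is a combination of the cubes $v^3$.

*Step 4: reduction of the cographic case.* Let $D=D(G)$ have rank at least two. We may assume that all degrees are at least three. Splitting vertices enlarges the system without changing its rank, so by Step 1 we may take $G$ cubic.

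Suppose that $G$ has a cut of size $k\le3$ with a cycle on each side, and choose $k$ minimum. Both sides are then connected. Let their cycle ranks be $\beta_1,\beta_2\ge1$. The edges having an end in side $i$ form a system of rank $\beta_i+k-1$, while $D$ has rank $\beta_1+\beta_2+k-1$. The cut has rank $k-1$. Thus $D$ is an amalgam of systems of smaller rank, and Step 2 applies.

We may therefore assume that $G$ is cyclically 4-connected. Planar graphs give subsets of $A_n$, and $K_{3,3}$ gives $E$. It remains to treat $V_8$ and the graphs with at least ten vertices.

Any cyclically 4-connected cubic graph with at least eight vertices is simple and has no 3-cycle. Its only cuts of size at most three are the vertex stars. Hence the triangles of its cographic system are the vertex stars, and there is no copy of $E$. We also have:

$(**)$ If $a,c$ are nonadjacent edges of such a graph $G$, then $ac\notin\mathcal Q(D(G))$.

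To see this, let $a=xy$. If $c$ were a bridge of $G-x-y$, one of its sides would receive at most two of the four edges leaving $\{x,y\}$. That side would be a single vertex adjacent to both $x$ and $y$, which is impossible. Hence some cycle through $c$ avoids $x$ and $y$. This shows $c\notin N(a)$, and Lemma 3.4(4) gives $(**)$.

*Step 5: $V_8$.* Here the rank is five and $|D|=12$. The space $I$ of quadratic forms vanishing on $D$ has dimension three. The space $\mathcal C(D)$ is the annihilator of the operators $(\ell q)(\partial)$ with $\ell$ linear and $q\in I$. Since $\dim\mathcal T(D)=12+8=35-15$, it suffices to show that a basis of $I$ satisfies no nontrivial relation with linear coefficients.

Number the vertices modulo 8. The cycles $(i,i+1,i+5,i+4)$, $0\le i\le3$, give independent linear functions $\ell_i$ on $\operatorname{span}D$. Cycles $0,2$ are disjoint, as are cycles $1,3$. So $I$ has a basis $\ell_0\ell_2,\ \ell_1\ell_3,\ q$.

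Suppose that $mq=m_1\ell_0\ell_2+m_2\ell_1\ell_3$ with linear $m,m_1,m_2$. If $m=0$, then $m_1=m_2=0$ by coprimality. Otherwise $m$ is nonzero on one of the subspaces $\{\ell_0=\ell_1=0\}$ and $\{\ell_2=\ell_3=0\}$. By symmetry, assume it is the first, and call it $U$. Then all of $I$ vanishes on $U$, so $S^2U\subseteq\mathcal Q(D)$. But $U$ contains the nonadjacent edges $\{2,3\}$ and $\{7,0\}$, contradicting $(**)$.

*Step 6: larger graphs.* By Theorem 2.2, $G$ arises from a cyclically 4-connected graph $G'$ with at least eight vertices by subdividing two nonadjacent edges and adding an edge $e$. Let $a,c$ be halves of the two subdivided edges. Then $N(e)=\operatorname{span}\{e,a,c\}$, and we take $e,a,c$ among the variables. Setting $e=0$ turns $D$ into $D'=D(G')$, and $\mathcal C(D')=\mathcal T(D')$ by induction.

Let $T\in\mathcal C(D)$. Its restriction to $e=0$ belongs to $\mathcal T(D')$. Every vertex star of $G'$ comes from one of $G$. After subtracting an element of $\mathcal T(D)$, we may thus assume

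$$T=eq+e^2z,$$

where $z$ is linear and $q$ is a quadratic form not involving $e$.

Differentiate in any variable other than $e$. Lemma 3.4(4) shows that the corresponding derivative of $q$ lies in $N(e)$. Hence $q$ is a form in $a$ and $c$. Since $ea^2,ec^2\in\mathcal T(D)$, we may assume $q=\lambda ac$.

Differentiating in $e$ and setting $e=0$ gives $\lambda ac\in\mathcal Q(D')$. By $(**)$ for $G'$, we get $\lambda=0$. The derivative in $e$ now shows that $ez\in\mathcal Q(D)$. Therefore $z\in N(e)$, and $T=e^2z\in\mathcal T(D)$. □

By (P2), the generators in (P1) are linearly independent. This proves Theorem 3.2(2).

For part (1), suppose first that $D$ has no copy of $E$ and that $g$ satisfies (H). The cubic Taylor terms of its mollifications lie in $\mathcal C(D)=\mathcal T(D)$. Hence (T) holds, and Theorem 3.1 applies.

If $D$ contains a copy of $E$, take its vector $\xi$ and put

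$$g(p)=3\sum_{v\in D}\langle v,p\rangle^2+\cos\langle\xi,p\rangle.$$

By (3.4), $w_v(g)\ge2$ for all $v$. Wherever $\sin\langle\xi,p\rangle\ne0$, the cubic Taylor term is a nonzero multiple of $\theta_E\notin\mathcal T(D)$. Thus $g$ satisfies (H) but is not $D$-approximable. □

#### 3.2.4. Proof of Corollary 3.3

We follow the conjugacy argument of [13]. Suppose that $g=f^\bullet$ satisfies (H) and (T). Let $g_k$ be the restriction of $g^{2^{-k}}$ to $\{p\mid|\langle v,p\rangle|\le k\ (v\in D)\}$. These functions decrease to $g$. By Theorem 3.1, their conjugates are of type $D$, and they increase to $(\inf_kg_k)^\bullet=f$.

Conversely, let functions $f_k$ of type $D$ increase to $f$. Their conjugates decrease to a convex function with conjugate $f$, hence with closure $g$. Since $g$ is finite-valued, this limit is $g$ itself. Convexity makes the convergence locally uniform. Thus $g$ is $D$-approximable. □

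## 4. Approximation for General Systems and Root Systems

### 4.1. Theorems

Let $D$ be any direction system. A *flat* is a subspace spanned by a subset of $D$. For a flat $F$, let $\mathcal K_F$ be the space of continuous functions that are linear on each chamber of the arrangement $\{v^\perp\mid v\in D\cap F\}$. For $F\ne0$, define the finite-dimensional space

$$\overline{\mathcal K}_F=\mathcal K_F\Big/\sum_{F'\subsetneq F}\mathcal K_{F'}.$$

We identify $\overline{\mathcal K}_{\mathbb Rv}$ with $\mathbb R$ by sending $\max(v,0)$ to $1/|v|$.

Write $F\lessdot G$ if $F\subset G$ are flats whose dimensions differ by one. Choose a unit vector $e_{FG}\in G\cap F^\perp$. Using directional derivatives, define

$$r_{FG}:\overline{\mathcal K}_G\to\overline{\mathcal K}_F,\qquad[\varphi]\mapsto[\varphi'(e_{FG};\cdot)-\varphi'(-e_{FG};\cdot)].$$

This is well defined. Indeed, let $\varphi\in\mathcal K_{F'}$ with $F'\subsetneq G$. If $F'\subseteq F$, the two derivatives coincide. Otherwise both belong to the space of a proper subflat of $F$.

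**Theorem 4.1.** *Let $D\subset\mathbb Z^n$ be a direction system. A convex function $g:\mathbb R^n\to\mathbb R$ is $D$-approximable if and only if there are $\overline{\mathcal K}_F$-valued distributions $\nu_F$, indexed by the nonzero flats, such that*

$$\nabla^2g=\sum_{v\in D}\nu_{\mathbb Rv}\,vv^\top,\qquad\nu_{\mathbb Rv}\ge0,\tag{4.1}$$

$$\partial_u\nu_F=\sum_{G:\,F\lessdot G}\langle u,e_{FG}\rangle\,r_{FG}\,\nu_G\qquad(u\in F^\perp).\tag{4.2}$$

*Proof.* See Section 4.2.2. □

**Theorem 4.2.** *Let $D$ be the set of positive roots of a reduced crystallographic root system, written in a basis of simple roots. A convex function $g:\mathbb R^n\to\mathbb R$ is $D$-approximable if and only if it satisfies* (H).

*Proof.* See Section 4.2.3. □

**Example 4.1.** For type $B_n$, in the usual coordinates, (H) says that the Hessian is diagonally dominant with nonnegative diagonal. These functions are therefore exactly the limits of convex piecewise linear functions with wall normals $\chi_i$ and $\chi_i\pm\chi_j$.

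**Example 4.2.** If no three members of $D$ are coplanar, then $\overline{\mathcal K}_F=0$ for every plane $F$. By (4.2), the approximable functions are just the sums of an affine function and convex functions of the individual forms $v\in D$.

### 4.2. Proofs

#### 4.2.1. Superpositions

Let $F$ be a nonzero flat. Let $\varphi$ be a $D$-piecewise linear function depending only on $F$, with walls on finitely many rational hyperplanes. For a smooth compactly supported function $\rho$ on $F$, of arbitrary sign, we call

$$(\rho*\varphi)(p)=\int_F\rho(z)\varphi(p-z)\,dz$$

a *superposition*. Its *wall densities* are the smooth functions $\rho*\mu_v(\varphi)$. The wall densities of a sum of superpositions are obtained by addition.

**Lemma 4.3.** *Let $B$ be a ball and $\eta>0$. If a finite sum of superpositions has wall densities $w_v\ge-\eta$ on $B$, then it is within $C\eta$ on $B$ of a convex $D$-piecewise linear function. The constant $C$ depends only on $B$ and $D$.*

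*Proof.* Let $\Lambda_F$ be the orthogonal projection of $\mathbb Z^n$ onto $F$. It is a lattice, and $\langle v,\Lambda_F\rangle=\mathbb Z$ for $v\in D\cap F$, since $v$ is primitive.

Replace each integral by its Riemann sum over $h\Lambda_F$, where $1/h$ is a large multiple of the denominators of all wall positions. The sums converge uniformly on $B$ as $h\to0$. Their walls all lie on the common hyperplanes $\langle v,p\rangle\in h\mathbb Z$.

At a generic point $p$ of such a hyperplane, the jump of one sum receives contributions from finitely many layers $\langle v,p-z\rangle=c$ of $h\Lambda_F$. After division by $h$, the contribution of a layer is a Riemann sum for

$$\int_F\rho(z)\,J(p-z)\,\delta(\langle v,p-z\rangle-c)\,dz,$$

where $J$ is the jump of $\varphi$. Here $\rho$ is Lipschitz with compact support, and $J$ is constant on each of finitely many polyhedra. The error therefore tends to zero uniformly in $p$. Consequently the total jump is $h(w_v(p)+o(1))$.

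Now add, for each $v$, the interpolant of $\eta v^2$ at the values $v\in h\mathbb Z$. Its jumps are $2\eta h$. For small $h$, all jumps in $B$ become nonnegative. □

#### 4.2.2. Proof of Theorem 4.1

Let $\varphi$ be $D$-piecewise linear. Along a cell $\tau$ with direction space $F^\perp$, its directional derivative defines an element of $\overline{\mathcal K}_F$. Let $\nu_F(\varphi)$ be the sum, over these cells, of this element times Lebesgue measure on $\tau$. Our normalization gives $\nu_{\mathbb Rv}(\varphi)=\mu_v(\varphi)$.

These measures satisfy (4.2). The derivative of Lebesgue measure on $\tau$ in a direction $u\in F^\perp$ is the sum of the measures on its facets, weighted by the inner normal components of $u$. At a facet with direction space $G^\perp$, the inner normal is $\pm e_{FG}$. The contributions from the two sides combine to give $r_{FG}$.

*Necessity.* Take approximants $\varphi_k$ on growing balls such that $\mu_v(\varphi_k)$ converges weakly to a measure $\nu_{\mathbb Rv}$ for every $v$. Then (4.1) holds.

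Regard (4.2) as a system $A(\partial)\nu'=L(\partial)\mu$. Here $\mu$ collects the components on lines and $\nu'$ collects the others. By the Ehrenpreis–Malgrange–Palamodov theorem [7], a constant-coefficient system $A(\partial)\nu'=b$ has a distribution solution on $\mathbb R^n$ if and only if $Q(\partial)b=0$ for every polynomial row $Q$ with $QA=0$. These conditions hold for each $\varphi_k$ on its ball, and they pass to the limit. Hence the remaining $\nu_F$ exist.

*Sufficiency.* By mollification, we may assume that $g$ and all $\nu_F$ are smooth. Fix a ball $B$ centered at the origin. We make the $\nu_F$ vanish on $B$ by subtracting superpositions, in order of decreasing dimension.

Suppose that the components of dimension greater than $m$ vanish on $B$, and let $\dim F=m$. By (4.2), $\nu_F(p)=\nu_F(\pi_Fp)$ on $B$, where $\pi_F$ is the orthogonal projection. Choose a basis $[\varphi_i]$ of $\overline{\mathcal K}_F$ with each $\varphi_i$ depending only on $F$. On $B\cap F$, write

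$$\nu_F=\sum_i\rho_i[\varphi_i]$$

with $\rho_i$ smooth and compactly supported on $F$.

The family $\bigl(\sum_i\rho_i*\nu_G(\varphi_i)\bigr)_G$ is smooth and satisfies (4.2). Its $F$-component equals $\nu_F$ on $B$, and its other components of dimension at least $m$ vanish. Subtract this family for every $F$ of dimension $m$, and continue with $m-1$.

At the end we have a finite sum of superpositions whose wall densities on $B$ are the original $\nu_{\mathbb Rv}\ge0$. It differs from $g$ on $B$ by an affine function. Lemma 4.3 completes the proof. □

#### 4.2.3. Proof of Theorem 4.2

Only sufficiency remains. We may assume that $g$ and the $w_v\ge0$ in (H) are smooth. For a reducible system, the Hessian is block diagonal and $g$ splits accordingly. We therefore assume irreducibility.

The hyperplanes $\langle v,p\rangle\in\mathbb Z$ then divide $\mathbb R^n$ into simplices, called alcoves [10]. Let $\mathcal H$ be the space of compactly supported continuous functions that are affine on the alcoves. The *hat* at a vertex is the member of $\mathcal H$ that equals one there and zero at all other vertices.

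For $\varphi\in\mathcal H$, define its *mass vector* by $m(\varphi)=(\int d\mu_v(\varphi))_{v\in D}$. Integrating (2.1) shows that it lies in

$$\mathcal R=\Bigl\{r\in\mathbb R^D\Bigm|\sum_vr_v\,vv^\top=0\Bigr\}.$$

**Lemma 4.4.** *The mass vectors span $\mathcal R$.*

*Proof.* Their span $\mathcal M$ is invariant under the Weyl group $W$. In type $A_n$, we have $\mathcal R=0$.

In every other type, some simple root $\alpha$ has coefficient $k\ge2$ in the highest root. Let $x$ be the vertex of the fundamental alcove opposite the wall $\alpha^\perp$. Then $\langle\alpha,x\rangle=1/k$, so no wall through $x$ is normal to $\alpha$. The hat at $x$ can therefore jump in direction $\alpha$ only on the boundary of its support, where its jumps are positive. Hence its mass at $\alpha$ is positive, and $\mathcal M\ne0$.

*Types $B_2$, $D_n$ $(n\ge4)$, $E_6$, $E_7$, $E_8$.* It suffices to check that $\mathcal R$ is irreducible. For $B_2$ it is one-dimensional.

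For $D_n$, a relation gives a common coefficient $r_{ij}$ to $\chi_i\pm\chi_j$, subject to $\sum_jr_{ij}=0$ for each $i$. This is the irreducible representation of the symmetric group of shape $(n-2,2)$.

For $E_6,E_7,E_8$, the group $W$ has three orbits on ordered pairs of root directions: equal, orthogonal and oblique. Thus $\mathbb R^D$ has three irreducible constituents. The quotient $\mathbb R^D/\mathcal R$ contains the trivial representation and has dimension greater than one, so it accounts for at least two of them.

*Type $G_2$.* The squares of the long roots form a basis of the quadratic forms. A relation is therefore determined by its three short-root coefficients. Take $\alpha$ to be the long simple root, so that $k=2$. The support of the hat is a rhombus whose sides have long normals, and just one diagonal has a short normal. Its mass vector thus has exactly one nonzero short-root coefficient, and its $W$-orbit spans $\mathcal R$.

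*Types $B_n$, $C_n$ $(n\ge3)$ and $F_4$.* First we show that $\mathcal M$ contains the relation $r$ of each plane of type $B_2$. Pull back to $\mathbb R^n$ a hat on that plane with mass vector $r$. The resulting function is affine on the alcoves. Set its vertex values outside the ball of radius $R$ to zero, and interpolate. The mass vector is $cR^{n-2}r+O(R^{n-3})$ with $c>0$. Letting $R\to\infty$ gives $r\in\mathcal M$.

For $B_n$ and $C_n$, these $\binom n2$ relations are independent, and $\dim\mathcal R=n^2-\binom{n+1}2=\binom n2$.

For $F_4$, let $\lambda\in\mathbb R^D$ be orthogonal to $\mathcal M$. By the preceding count, $\lambda$ agrees with a quadratic form on each subsystem of type $B_4$. These subsystems cover $D$. They all contain the long roots, whose squares span all quadratic forms. Hence $\lambda$ agrees with a single quadratic form on $D$, that is, $\lambda\perp\mathcal R$. □

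We now prove the theorem. Fix a ball $B$. Let $\psi\ge0$ be a hat, shrunk by a rational factor and normalized to have integral one. By shrinking enough, we make $g*\psi$ as close to $g$ on $B$ as we wish.

For a suitable cutoff function $\zeta$, the function $g*\psi$ agrees near $\overline B$ with the superposition $(\zeta g)*\psi$. Let $w'=(w'_v)$ be its wall densities. They may be negative. However, $w'$ and the nonnegative vector $w*\psi$ represent the same Hessian near $\overline B$. By Lemma 4.4,

$$w*\psi-w'=\sum_i\rho_i\,m(\varphi_i)\qquad\text{on }B,$$

with $\varphi_i\in\mathcal H$ and smooth compactly supported $\rho_i$.

For rational $\varepsilon>0$, put $\varphi_i^\varepsilon(p)=\varepsilon^{2-n}\varphi_i(p/\varepsilon)$. This scaling preserves the mass vector. As $\varepsilon\to0$, the superposition $\rho_i*\varphi_i^\varepsilon$ tends uniformly to zero, while its wall densities tend uniformly to $\rho_i\,m(\varphi_i)$. Therefore

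$$(\zeta g)*\psi+\sum_i\rho_i*\varphi_i^\varepsilon$$

tends uniformly on $B$ to $g*\psi$, and its wall densities tend uniformly on $B$ to $w*\psi\ge0$. By Lemma 4.3, $g$ is $D$-approximable. □
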